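# Approximating the Lasserre Relaxations for Max-Cut by Lovász-Schrijver Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent proved that the Lasserre relaxation $Q_t(K_n)$ of the cut polytope is contained in the $(t-1)$-th iterate of the Lovász-Schrijver operator $N_+$ on the metric polytope of $K_n$. We ask how many iterations are needed, conversely, to match a fixed Lasserre relaxation up to a small error. The answer changes between $t=0$ and $t=1$. For fixed $0<\delta\le 1/2$ and large $n$, the polytope obtained after $n^{1-\delta}$ iterations of the linear operator $N$ lies within $O(\delta^2)$, in each coordinate, of the basic semidefinite relaxation $Q_0(K_n)$. Hence max-cut with nonnegative weights has linear relaxations of size $\exp(n^{1-\Omega(1)})$ with integrality ratio at least $0.878$. This rests on a local to global theorem for positive semidefinite matrices. In contrast, there are constants $\beta,\gamma>0$ and weighted graphs of bounded degree on $n$ nodes for which $\beta n$ iterations of the semidefinite operator $N_+$ do not improve the bound given by $Q_0(K_n)$, while $Q_1(K_n)$ improves it by a factor $1-\gamma$.

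**MSC 2020.** 15B48, 52B12, 68Q17, 90C22, 90C27.

**Key words.** Max-cut, lift and project, semidefinite relaxation, linear relaxation, integrality ratio.

## 1 Introduction

### 1.1 Preamble

Lift and project methods turn a weak relaxation of a 0/1 problem into a sequence of stronger ones. The method of Lovász and Schrijver [17] iterates an operator, which comes in a linear version $N$ and a semidefinite version $N_+$. The method of Lasserre [14] uses moment matrices of increasing order. In either case the $r$-th relaxation of a problem of size $n$ has a description of size $n^{O(r)}$. Laurent [16] compared the two methods for max-cut and proved that each step of Lasserre is at least as strong as one application of $N_+$.

This leaves open how much is lost in the other direction. Can a fixed Lasserre relaxation be replaced, at the cost of a small error, by a moderate number of Lovász-Schrijver iterations? A linear number always suffices, since it yields the cut polytope itself [15]. The question is whether a sublinear number is enough.

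We show that it is enough for the first member of the Lasserre hierarchy, even without any semidefinite constraint, and that it is not enough for any later member.

### 1.2 The max-cut problem

Let $G$ be a graph on the nodes $1,\dots,n$ with edge weights $w$. We extend $w$ by zeros to the set $E_n$ of all pairs of nodes. For $K\subseteq\mathbb R^{E_n}$ set
$$\operatorname{val}(K):=\max\Big\{\tfrac12\sum_{ij\in E_n}w_{ij}(1-z_{ij})\ \Big|\ z\in K\Big\}.$$
The maximum weight of a cut is $\operatorname{val}(\mathrm{CUT}(K_n))$, where $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ix_j)_{ij\in E_n}$ for $x\in\{\pm1\}^n$. The *integrality ratio* of a relaxation $K$ is the infimum of $\operatorname{val}(\mathrm{CUT}(K_n))/\operatorname{val}(K)$ over all nonzero $w\ge0$.

**The edge model.** The metric polytope $\mathrm{MET}(K_n)$ is given by the triangle inequalities $z_{ij}+z_{ik}+z_{jk}\ge-1$ and $z_{ij}-z_{ik}-z_{jk}\ge-1$. We write $N^r(K_n)$ and $N_+^r(K_n)$ for the results of $r$ iterations on this polytope. Thus there is a variable for every pair of nodes, whether or not it is an edge of $G$. This is the stronger of the two edge models considered in [16].

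**The node model.** The Lasserre construction in the variables $x_1,\dots,x_n$ gives relaxations $Q_t(K_n)$ for $t\ge0$. The first one is the relaxation of Goemans and Williamson [8], whose integrality ratio is at least $\alpha_{GW}=0.8785\ldots$. Laurent's theorem states that
$$Q_t(K_n)\subseteq N_+^{t-1}(K_n)\qquad(t\ge1).\tag{1}$$

### 1.3 Contents of the paper

Section 2 recalls the two constructions. In Section 3 we consider a symmetric matrix of order $n$ with an all ones diagonal whose principal submatrices of order $k$ are positive semidefinite. We show that it lies within $O(\log^2(8n/k)/\log^2k)$, entry by entry, of a positive semidefinite matrix with the same diagonal (Theorem 3). It follows that, for some absolute constant $\delta>0$ and large $n$, the linear relaxation $N^r(K_n)$ with $r=\lceil n^{1-\delta}\rceil$ has integrality ratio at least $0.878$.

Linear relaxations of max-cut are known to be weak when they are small. For each $\epsilon>0$, reaching the ratio $\frac12+\epsilon$ takes $n^{\Omega(1)}$ levels of the Sherali-Adams hierarchy [6], and size $\exp(n^{\Omega(1)})$ for general linear relaxations [13]. It takes linearly many iterations of $N$ if there are variables only for the nodes and edges of $G$ [25]. On the positive side, O'Donnell and Schramm [18] showed that the Sherali-Adams hierarchy certifies spectral bounds on expanders. Hopkins, Schramm and Trevisan [10] obtained a ratio $\frac12+\epsilon(a)$ on all graphs at level $n^a$, for every $a>0$. To our knowledge, no linear relaxation of subexponential size was known to reach $0.878$. The idea of testing local positive semidefiniteness along random walks comes from [18].

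In Section 4 we construct weighted graphs on which $Q_1(K_n)$ is better by a constant factor than linearly many iterations of $N_+$ (Theorem 7). Both $Q_1(K_n)$ and $N_+(K_n)$ are defined by a positive semidefinite matrix $Y$ indexed by $\{\emptyset\}\cup E_n$, and both refine the relaxation of Anjos and Wolkowicz [1]. What $Q_1(K_n)$ adds to the latter is the identity
$$Y_{ij,kl}=Y_{ik,jl}\qquad(i,j,k,l\text{ distinct}).\tag{2}$$
It has little effect in the small examples computed in [16]. Our result shows that, for large $n$, a sublinear number of iterations cannot replace it, even approximately.

Linear lower bounds for $N_+$ can be derived through (1) from lower bounds for the Lasserre hierarchy such as [24], but they cannot separate the two methods. The closest earlier separations that we know of come from unique games. Certain instances resist hierarchies that add local linear constraints to the basic semidefinite relaxation [3, 12, 23], and are handled by a fixed Lasserre relaxation [2, 7, 19]. The number of rounds in those results is $n^{o(1)}$, although their gaps are much larger than ours. Our proof follows the expansion method of [5], and it hides information by random masks, in the spirit of [11].

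Section 5 contains applications to constraint satisfaction and to branch and bound.

**Notation.** We write $X\succeq0$ when $X$ is positive semidefinite. For a vector, a matrix or a univariate polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its entries or coefficients. For $z\in\mathbb R^{E_n}$, $X(z)$ is the symmetric matrix with an all ones diagonal and off-diagonal entries $z_{ij}$. A symmetric matrix is *$k$-locally positive semidefinite* if all its principal submatrices of order $k$ are positive semidefinite.

## 2 The Two Constructions

### 2.1 The Lovász-Schrijver construction

For a convex set $K\subseteq[-1,1]^{E_n}$, let $\tilde K$ be the cone generated by the vectors $(1,z)$ with $z\in K$. A point $z$ belongs to $N(K)$ if there is a symmetric matrix $Y$, indexed by $\{\emptyset\}\cup E_n$ and having an all ones diagonal, such that
$$Ye_\emptyset=(1,z),\qquad Y(e_\emptyset\pm e_f)\in\tilde K\quad\text{for all }f\in E_n.\tag{3}$$
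Here $e_\emptyset$ and $e_f$ are standard unit vectors. The point belongs to $N_+(K)$ if moreover $Y$ can be chosen positive semidefinite.

**Lemma 1.** *If $2\le k\le n$ and $z\in N^{k-1}(K_n)$, then $X(z)$ is $k$-locally positive semidefinite.*

*Proof.* By (3), for any given $f$, a point of $N(K)$ is a convex combination of points of $K$ whose $f$-th entry is $\pm1$. Entries that already equal $\pm1$ are inherited by these points. Apply this in turn to the $k-1$ edges of a star with center $l$ and node set $S$. Then $z$ is a convex combination of points of $\mathrm{MET}(K_n)$ with entries $\pm1$ on the star. For each such point $z'$ the triangle inequalities give $z'_{ij}=z'_{li}z'_{lj}$ for distinct $i,j\in S\setminus\{l\}$. So the submatrix of $X(z')$ indexed by $S$ is positive semidefinite. $\square$

### 2.2 The Lasserre construction

Polynomials in $x_1,\dots,x_n$ are always reduced by the relations $x_i^2=1$. The set $Q_t(K_n)$ consists of the vectors $(L(x_ix_j))_{ij\in E_n}$, where $L$ is a linear form on the polynomials of degree at most $2t+2$ satisfying
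$$L(1)=1,\qquad L(P^2)\ge0\quad\text{whenever }\deg P\le t+1.\tag{4}$$
In particular, $Q_0(K_n)=\{z\mid X(z)\succeq0\}$. It is shown in [15] that $N_+(K_n)\subseteq Q_0(K_n)$.

For $t=1$, the expression $\|P\|:=L(P^2)^{1/2}$ defines a seminorm on the polynomials of degree at most 2, and $|L(PP')|\le\|P\|\,\|P'\|$.

**Lemma 2.** *Let $L$ satisfy (4) with $t=1$. If $\ell$ is linear and $P$ is a product of at most three variables, then $|L(\ell P)|\le\|\ell\|$.*

*Proof.* Write $P=P_1P_2$ with $\deg P_1\le1$ and $\deg P_2\le2$. Then $\|\ell P_1\|=\|\ell\|$ and $\|P_2\|=1$. $\square$

## 3 Approximating $Q_0(K_n)$ by Linear Relaxations

For $2\le k\le n$ set
$$\epsilon(n,k):=128\left(\frac{\ln(8n/k)}{\ln k}\right)^2.$$

**Theorem 3.** *If $z\in\mathbb R^{E_n}$ and $X(z)$ is $k$-locally positive semidefinite, then there exists $z'\in Q_0(K_n)$ with $|z_{ij}-z'_{ij}|\le\epsilon(n,k)$ for all $ij\in E_n$.*

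The proof is given in Section 3.2. We first draw the consequence for max-cut.

**Corollary 4.** *Fix $0<\delta\le1/2$ and let $r:=\lceil n^{1-\delta}\rceil$. For $n$ large enough, every point of $N^r(K_n)$ lies within $O(\delta^2)$, in each coordinate, of a point of $Q_0(K_n)$. The polytope $N^r(K_n)$ is the projection of a linear system of size $\exp(O(n^{1-\delta}\log n))$, and its integrality ratio is at least $\alpha_{GW}-O(\delta^2)$. The implied constants are absolute.*

*Proof.* For large $n$ we have $\ln(8n/r)/\ln r\le3\delta$, so the first claim follows from Lemma 1 and Theorem 3. Each application of (3) multiplies the size of the description by $O(n^2)$. Finally, for $w\ge0$, the error in the objective is at most $\epsilon(n,r)\cdot\frac12\sum_{ij}w_{ij}\le\epsilon(n,r)\operatorname{val}(Q_0(K_n))$. $\square$

### 3.1 Two preliminary results

The first statement below is the averaging bound used in [4]. The second one follows from Maurey's sampling argument [20].

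**Lemma 5.** *Let $X$ be a $k$-locally positive semidefinite matrix of order $n$ with an all ones diagonal, where $2\le k\le n$. Then*

(i) *$X+\frac{n-k}{k-1}I\succeq0$;*

(ii) *$u^TXu\ge-\|u\|_1^2/(k-1)$ for all $u\in\mathbb R^n$.*

*Proof.* Keep a uniformly random principal submatrix of order $k$ and replace the other entries by zeros. The expectation is $\frac{k(k-1)}{n(n-1)}(X-I)+\frac knI$, which gives (i).

For (ii) assume $\|u\|_1=1$. Draw $i_1,\dots,i_k$ independently, each equal to $i$ with probability $|u_i|$. The vector $\hat u:=\sum_j\operatorname{sign}(u_{i_j})e_{i_j}$ has at most $k$ nonzero entries. Hence $0\le\mathbb E[\hat u^TX\hat u]=k+k(k-1)u^TXu$. $\square$

Let $T_m$ denote the Chebyshev polynomial of degree $m$.

**Lemma 6.** *Let $m\ge2$ be even, $0<\theta\le1$ and $T(\lambda):=T_m(1-2\lambda)$. There are real polynomials $p_1,p_2$ with $\|p_1\|_1^2+\|p_2\|_1^2\le48^m$ such that*
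$$T(\lambda)-T(-\theta)-T'(-\theta)(\lambda+\theta)=p_1(\lambda)^2+p_2(\lambda)^2.\tag{5}$$

*Proof.* Call the left hand side $s$. Let $\lambda_1>0$ be the smallest root of $T'$. On $(-\infty,\lambda_1]$ the polynomial $T$ is convex and decreasing, and $T(\lambda_1)=-1$. So its tangent at $-\theta$ lies below $T$ on this interval, and below $-1$ to the right of it. As $T\ge-1$ on $\mathbb R$, we get $s\ge0$ on $\mathbb R$. Hence $s=p\bar p$, where $p=p_1+\mathrm ip_2$ has degree $m/2$.

All roots of $T$ are positive, so $\|T\|_1=T(-1)=T_m(3)\le6^m$. This gives $\|s\|_1\le(2m+2)6^m$. Recall that the Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(p)\le\|p\|_1\le2^{\deg p}\mathsf M(p)$. Therefore $\|p\|_1^2\le2^m\mathsf M(s)\le2^m\|s\|_1$, and
$$\|p_1\|_1^2+\|p_2\|_1^2\le2\|p\|_1^2\le(4m+4)12^m\le48^m.\qquad\square$$

### 3.2 Proof of Theorem 3

Set $X:=X(z)$. Its entries lie in $[-1,1]$, since $k\ge2$. We first show that
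$$\langle M,X\rangle\ge-\tfrac12\epsilon(n,k)\|M\|_1\qquad\text{for all }M\succeq0.\tag{6}$$
Assume that $\|M\|_1=1$ and $\langle M,X\rangle=-\theta$ with $0<\theta\le1$. If $k\le48^2$, then $\epsilon(n,k)>2$ and there is nothing to prove. Otherwise let $m\ge2$ be the largest even integer with $48^m\le k-1$. Then $\ln k\le(m+2)\ln48\le8m$.

Let $\Pi$ be the diagonal matrix with entries $\pi_i:=\sum_j|M_{ij}|$. We discard the indices with $\pi_i=0$; both conclusions of Lemma 5 pass to principal submatrices. Every column of $M\Pi^{-1}$ has $\ell_1$-norm 1. Hence the similar matrix $A:=\Pi^{-1/2}M\Pi^{-1/2}$ has its eigenvalues in $[0,1]$. Define a linear form on univariate polynomials by
$$\Lambda(p):=\langle\Pi^{1/2}p(A)\Pi^{1/2},X\rangle.$$
It satisfies $\Lambda(1)=1$ and $\Lambda(\lambda)=-\theta$.

The form $\Lambda$ is almost nonnegative on squares. Indeed,
$$\Pi^{1/2}p(A)^2\Pi^{1/2}=\sum_i\pi_iu_iu_i^T,\qquad\text{where }u_i:=p(M\Pi^{-1})e_i.$$
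As $\|u_i\|_1\le\|p\|_1$, Lemma 5 (ii) gives
$$\Lambda(p^2)\ge-\frac{\|p\|_1^2}{k-1}.\tag{7}$$

Next, let $T$ be as in Lemma 6. Since $|T|\le1$ on $[0,1]$, the matrix $\Pi^{1/2}(I-T(A))\Pi^{1/2}$ is positive semidefinite with trace at most 2. Lemma 5 (i) gives
$$\Lambda(T)\le1+2\,\frac{n-k}{k-1}.\tag{8}$$

Now apply $\Lambda$ to (5). The term $\lambda+\theta$ is mapped to zero, and by (7) the right hand side is mapped to a number at least $-1$. With (8) we obtain
$$T(-\theta)\le\Lambda(T)+1\le2\,\frac{n-1}{k-1}\le\frac{4n}k.$$
On the other hand,
$$T(-\theta)=T_m(1+2\theta)\ge\tfrac12(1+2\sqrt\theta)^m\ge\tfrac12\exp(m\sqrt\theta).$$
Thus $\sqrt\theta\le\ln(8n/k)/m\le8\ln(8n/k)/\ln k$, which proves (6).

Finally, suppose that $z$ is at distance $d>0$ from $Q_0(K_n)$ in the maximum norm. By separation there is a symmetric matrix $W$, with zero diagonal and $\|W\|_1=1$, such that
$$\langle W,X\rangle\ge d+\max\{\langle W,X(z')\rangle\mid z'\in Q_0(K_n)\}.$$
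By semidefinite duality the maximum equals $\operatorname{tr}D$ for some diagonal matrix $D$ with $M:=D-W\succeq0$. The entries of $D$ are nonnegative and $\operatorname{tr}D\le1$, so $\|M\|_1\le2$. Since $\langle M,X\rangle\le-d$, inequality (6) yields $d\le\epsilon(n,k)$. $\square$

## 4 Separating $Q_1(K_n)$ from the Lovász-Schrijver Relaxations

**Theorem 7.** *There are constants $\beta,\gamma>0$ with the following property. For every large enough $n$ there is a graph on $n$ nodes, with degrees and positive integer weights bounded by an absolute constant, such that*
$$\operatorname{val}(N_+^r(K_n))=\operatorname{val}(Q_0(K_n))\quad\text{for }1\le r\le\beta n,$$
*while*
$$\operatorname{val}(Q_1(K_n))\le(1-\gamma)\operatorname{val}(Q_0(K_n)).$$

In particular, $N_+^{\lfloor\beta n\rfloor}(K_n)$ contains a point at distance at least $\gamma$, in the maximum norm, from $Q_t(K_n)$ for every $t\ge1$.

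The instances express that a regular graph has an orientation with more incoming than outgoing edges at every vertex. This is impossible by counting, but it can be achieved on any small set of vertices of an expander. The direction of an edge is encoded by a product $abcd$ of four variables. One end of the edge reads this product as $(ab)(cd)$ and the other as $(ac)(bd)$. Thanks to (2), the relaxation $Q_1(K_n)$ can carry out the count. We arrange that the expected products of two variables reveal nothing about the directions. Since $N_+$ passes on only these expectations from one iteration to the next, the directions can be chosen anew in each branch.

### 4.1 A system of linear equations

We use a standard property of random regular graphs (see [9, Section 4.6]). There is a constant $\alpha>0$ such that, for all large even $h$, some simple 15-regular graph $H$ with $h$ vertices satisfies:
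$$\text{every nonempty set }S\text{ of at most }\alpha h\text{ vertices spans fewer than }\tfrac32|S|\text{ edges.}\tag{9}$$
Fix such a graph, and designate a tail and a head for each edge. Let $\delta(v)$ be the set of edges at the vertex $v$.

We define homogeneous linear equations in $\pm1$ variables. A *literal* is a variable or its negative. Given literals $p,q,\bar p,\bar q$, the *link* $pq=\bar p\bar q$ is the equation
$$p+q+\bar p-\bar q=2y,\tag{10}$$
where $y$ is a new variable, called *auxiliary*. It has a solution $y=\pm1$ exactly when $pq=\bar p\bar q$. In that case $y=\frac12(p+q)$ if $pq=1$, and $y=\frac12(\bar p-\bar q)$ if $pq=-1$; the other of these two expressions vanishes.

The *masked link* $pq=\bar p\bar q$ consists of two new variables $m,\bar m$, called *midpoints*, and of the two links $pm=\bar p\bar m$ and $qm=\bar q\bar m$.

Variables that are not auxiliary are called *primary*. They are partitioned into *groups*, each with a distinguished *leader*.

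**Vertices.** For a vertex $v$ we use 16 row indices $i\in\{0\}\cup\delta(v)$ and 15 column indices $j$. The group of row $i$ has leader $o_i$ and contains variables $x_i$ and $x_{ij}$. The group of column $j$ has leader $o'_j$ and contains variables $x'_{ij}$. For all $i,j$ we impose
$$x_i=\sum_jx_{ij},\qquad\sum_ix'_{ij}=0,\qquad\text{and the link }\ o_ix_{ij}=o'_jx'_{ij}.\tag{11}$$
A superscript indicates the vertex when necessary.

**Edges.** The group of an edge $e$ with tail $v$ and head $v'$ has leader $a$ and contains variables $b,c,d$. We impose the four masked links
$$ab=o_e^vx_e^v,\qquad cd=o_0^vx_0^v,\qquad ac=o_e^{v'}x_e^{v'},\qquad bd=o_0^{v'}(-x_0^{v'}).\tag{12}$$
In each of them, $m$ joins the edge group and $\bar m$ joins the row group appearing on the right. The first two masked links *belong* to $v$ and the last two to $v'$. The equations (11) belong to their vertex.

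The *scope* of a row or column group at $v$ is $\{v\}$, and the scope of an edge group consists of the two ends of the edge. Thus the scopes of two distinct groups share at most one vertex. A primary variable has the scope of its group. The scope of an auxiliary variable is the union of the scopes of the four literals in its link.

Write each equation as $\ell=0$ and set $F:=\sum\ell^2$. The number of variables is a constant multiple of $h$. Each equation has bounded size, and each variable occurs in a bounded number of equations.

### 4.2 The bound over $Q_1(K_n)$

**Proposition 8.** *There is a constant $\gamma_0>0$ such that $L(F)\ge\gamma_0h$ for every $L$ satisfying (4) with $t=1$.*

*Proof.* Let $\eta_v$ be the sum of $L(\ell^2)$ over the equations belonging to $v$. Let $\kappa_{v,e}$ be $1$ if $v$ is the tail of $e$ and $-1$ if it is the head. We claim that, for an absolute constant $C$,
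$$\Big|1+\sum_{e\in\delta(v)}\kappa_{v,e}L(a_eb_ec_ed_e)\Big|\le C\eta_v^{1/4}.\tag{13}$$
The left hand side is at most 16, so we may assume $\eta_v\le1$. Write $P\approx P'$ when $\|P-P'\|=O(\eta_v^{1/4})$. For any four literals,
$$\|pq-\bar p\bar q\|^2=2-2L(pq\bar p\bar q)=\|p\bar p-q\bar q\|^2.\tag{14}$$

Consider a link (10) belonging to $v$, and set $s:=p+q+\bar p-\bar q$. On $\pm1$ values we have the identity
$$24(1-pq\bar p\bar q)=(s-2y)(s+2y)(s^2-12).$$
By Lemma 2 the quantity (14) is $O(\eta_v^{1/2})$. So $pq\approx\bar p\bar q$ and $p\bar p\approx q\bar q$. For a masked link we obtain $p\bar p\approx m\bar m\approx q\bar q$, and (14) gives again $pq\approx\bar p\bar q$.

Multiplying the row and column equations by their leaders, we find
$$\sum_io_ix_i\approx\sum_{i,j}o_ix_{ij}\approx\sum_{i,j}o'_jx'_{ij}\approx0.$$
Multiplying by $o_0x_0$ and applying $L$ gives $1+\sum_{e\in\delta(v)}L(o_ex_eo_0x_0)=O(\eta_v^{1/4})$. By (12), the term of index $e$ equals $\kappa_{v,e}L(a_eb_ec_ed_e)+O(\eta_v^{1/4})$. This proves (13).

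When the expressions inside the absolute value in (13) are summed over $v$, the edge terms cancel. Hence $h\le C\sum_v\eta_v^{1/4}\le Ch^{3/4}L(F)^{1/4}$. $\square$

### 4.3 Partial solutions

A *pattern* at $v$ consists of the following data:

- a $\pm1$ matrix $(g_{ij})$ of order $16\times15$, with zero column sums and row sums $u_i=\pm1$;
- a sign $\sigma$, called a *mask*, for each masked link belonging to $v$.

Its *type* is the vector $\zeta:=(u_eu_0)_{e\in\delta(v)}$. Since $\sum_iu_i=0$, it has seven entries $1$ and eight entries $-1$. We call any such vector a type. Types at the two ends of an edge $e$ are *compatible* if their entries at $e$ are opposite.

Suppose we are given patterns with compatible types on a set $R$ of vertices, and values for the leaders with scope in $R$. The other primary variables with scope in $R$ are then defined by
$$\begin{gathered}x_i=u_io_i,\qquad x_{ij}=g_{ij}o_i,\qquad x'_{ij}=g_{ij}o'_j,\\ b=u_e^va,\qquad c=u_e^{v'}a,\qquad d=u_0^vu_e^{v'}a,\qquad m=\sigma p,\qquad\bar m=\sigma\bar p.\end{gathered}\tag{15}$$
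The auxiliary variables with scope in $R$ are defined by (10). Compatibility gives
$$ab=u_e^v,\quad cd=u_0^v,\quad ac=u_e^{v'},\quad bd=-u_0^{v'},\quad ad=u_0^vu_e^{v'},\quad bc=u_e^vu_e^{v'}.\tag{16}$$
So all these variables take values $\pm1$, and all equations among them hold. Note that each primary variable is its leader times a function of the patterns.

**Lemma 9.** *For each type $\zeta$ there is a distribution $\nu_\zeta$ on the patterns of type $\zeta$ in which the masks are uniform and independent of each other and of $g$, and*
$$\mathbb E[u_i]=\mathbb E[g_{ij}]=0,\qquad\mathbb E[u_ig_{ij}]=\tfrac1{15},\qquad\mathbb E[g_{ij}g_{ij'}]=\mathbb E[g_{ij}g_{i'j}]=-\tfrac1{15}$$
*for $i\ne i'$ and $j\ne j'$.*

*Proof.* Permuting the rows of a Hadamard matrix of order 16, we obtain one whose columns are the all ones vector, $\chi_1:=(1,\zeta)$, and further vectors $\chi_2,\dots,\chi_{15}$. Choose seven of these last fourteen vectors uniformly at random. Take as columns $\chi_1$, the seven chosen vectors and their negatives. Permute the columns at random and multiply the whole matrix by a random sign.

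The resulting matrix $g$ has zero column sums and row sums $\pm(1,\zeta)$. The expectations involving one row follow from symmetry and from $\sum_jg_{ij}=u_i$. For two rows, $15\,\mathbb E[g_{ij}g_{i'j}]=\sum_{l=1}^{15}\chi_l(i)\chi_l(i')=-1$. $\square$

By (15), (16) and Lemma 9, the product of two variables of the same group has the form
$$\prod_{v\in\text{scope}}\phi_v,\tag{17}$$
where $\phi_v$ is a function of the pattern at $v$ *whose mean under $\nu_\zeta$ does not depend on $\zeta$*. For the group of an edge $e$, each $\phi_v$ is, up to sign, a product of masks with one of $1,u_e^v,u_0^v$. Such a factor is constant or has mean zero.

Call a set $R$ of vertices *closed* if each vertex outside $R$ has at most one neighbor in $R$. Let $\operatorname{cl}(S)$ be the smallest closed set containing $S$.

**Lemma 10.** (i) *If $|S|\le\alpha h/4$, then $|\operatorname{cl}(S)|\le4|S|$.*

(ii) *Let $R$ be closed, $R\subseteq R'$ and $|R'|\le\alpha h$. Compatible types on $R$ extend to compatible types on $R'$. At one vertex of $R'\setminus R$ we may prescribe any type compatible with those on $R$.*

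*Proof.* The closure is formed by repeatedly adding a vertex with at least two neighbors in the current set. If $S\neq\emptyset$, then after $3|S|$ steps we would have $4|S|$ vertices spanning at least $6|S|$ edges, contrary to (9). This proves (i).

By (9), the vertices of $R'$ still lacking a type can be ordered so that each has at most two earlier neighbors among them. When its turn comes, such a vertex has at most $1+1+2=4$ prescribed entries. These can be completed to a type. $\square$

Set $r_0:=\lfloor\alpha h/16\rfloor-2$. A *state* $\Sigma$ consists of a closed set $R$, patterns with compatible types on $R$, and values for the leaders with scope in $R$. It has *order* $j$ if $R=\operatorname{cl}(S)$ for some $S$ with $|S|\le4j$.

A *random extension* of $\Sigma$ is specified by a closed set $R'\supseteq R$ and by compatible types $\zeta_v$ on $R'$ extending those of $\Sigma$. It draws the patterns on $R'\setminus R$ from the distributions $\nu_{\zeta_v}$ and the new leaders uniformly, all independently. The outcome is a state on $R'$. We say that the extension *covers* the variables with scope in $R'$.

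By Lemma 10, a state of order $r_0$ has a random extension covering any four given variables. Moreover, two successive random extensions, with types chosen in advance, form a random extension.

Fix a state $\Sigma$ of order $r_0$. The vertices outside $R$, and the groups whose scope is not contained in $R$, are called *free*. By a *monomial* we now mean a product of two distinct primary variables. The next lemma refers to the random extensions of $\Sigma$ that cover the monomials concerned.

**Lemma 11.** (i) *The mean of a monomial is the same in all random extensions.*

(ii) *The monomials can be partitioned into classes, some of which have an* owner, *as follows. The owner is a free vertex lying in the scopes of both variables of each monomial in the class. Monomials in different classes are uncorrelated. Within a class, the covariances depend on the extension only through the type of the owner, and not at all if there is no owner.*

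(iii) *Let $e$ be an edge with two free ends. Let $\mu$ be the product of two variables of its group, at least one of which is a midpoint. Then, for every monomial $\mu'$, the value $\mathbb E[\mu\mu']$ is the same in all random extensions.*

*Proof.* Define the *signature* of a monomial as the set of free groups containing exactly one of its variables. The monomial is the product of the leaders of these groups and of a function of the patterns. If the signature is nonempty, the mean is zero. If it is empty, the monomial is constant or has the form (17). This proves (i). It also shows that monomials with different signatures are orthogonal and uncorrelated.

The monomials with a given nonempty signature form one class. The product of two of them is, up to sign, a product of expressions (17), one for each group in the signature. Its mean factors over the vertices. A factor can depend on the type only at a free vertex common to the scopes of two groups in the signature. There is at most one such vertex, and if it exists we make it the owner.

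Among the monomials with empty signature, the constant ones form a class without owner. For the others, consider the nonconstant factors of (17) at free vertices.

- Those with one such factor, at $v$, form a class with owner $v$. They are functions of the pattern at $v$.
- Those with two such factors, at the ends of an edge $e$, form a class whose owner is the tail $v$ of $e$. Both factors have mean zero. The covariances within this class are determined by the entries at $e$ of the types of the two ends, and hence by $\zeta_v$.

Classes of the first kind with different owners are independent. A monomial of the second kind is uncorrelated with any monomial of empty signature outside its class, because the latter does not involve both ends of $e$. This proves (ii).

For (iii), let $\mu=mx$, where $m$ comes from the masked link $pq=\bar p\bar q$ belonging to $v$. Among the primary variables, only $m$ and $\bar m$ depend on its mask. So $\mathbb E[\mu\mu']=0$ unless $\mu'$ has empty signature and contains $m$ or $\bar m$. If $\mu'=mx'$, then $\mu\mu'=xx'$ and we use (i).

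Otherwise $\mu'=\bar mx'$ with $x'$ in the group of $\bar m$, and $\mu'$ is a function of the pattern at $v$. If $x$ is $p$ or $q$, then $\mu\mu'$ equals $\bar px'$ or $\bar qx'$, and we use (i) again. For any other $x$, formulas (15) and (16) show that $\mu$ has a nonconstant factor at the other end of $e$. Hence $\mathbb E[\mu\mu']=0$. $\square$

### 4.4 Constructing the matrices $Y$

For a pair $f$ of variables let $x_f$ be their product. Eliminating the auxiliary variables by (10), we can write $x_f$ as a linear combination $P_f$ of $1$ and of monomials. Set $x_\emptyset=P_\emptyset:=1$. By Lemma 11 (i),
$$z^\Sigma_f:=\mathbb E[x_f]$$
has the same value in all random extensions of $\Sigma$ covering $f$. This defines a vector $z^\Sigma$ indexed by the pairs of variables; we also set $z_\emptyset^\Sigma:=1$.

Any three variables are covered by one extension, so $z^\Sigma$ satisfies the triangle inequalities. The variables of any equation are also covered by one extension, in which the equation holds. Therefore,
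$$F(z^\Sigma)=0,\tag{18}$$
where $F$ is read as an affine function of the products $x_f$.

**Proposition 12.** *Let $\Sigma$ be a state of order $j<r_0$. There is a matrix $Y\succeq0$ with $Ye_\emptyset=(1,z^\Sigma)$ having the following property. For each pair $f$ there is a random state $\Sigma'$ of order $j+1$, in which $x_f$ is determined, such that*
$$\mathbb E[z^{\Sigma'}_{f'}]=z^\Sigma_{f'},\qquad\mathbb E[x_fz^{\Sigma'}_{f'}]=Y_{f,f'}\tag{19}$$
*for all pairs $f'$ and for $f'=\emptyset$.*

*Proof.* Give each free vertex a *default type* compatible with the types on $R$. The default types of two adjacent free vertices need not be compatible.

For each class of Lemma 11, take the covariance matrix of its monomials when the owner, if there is one, has its default type. Each of these is the covariance matrix of an actual distribution. So the block diagonal matrix $\Gamma$ that they form is positive semidefinite. Extend $\Gamma$ to a bilinear form on the span of $1$ and the monomials, with $\Gamma(1,\cdot)=0$. Set
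$$B(P,P'):=\mathbb E[P]\,\mathbb E[P']+\Gamma(P,P'),\qquad Y_{f,f'}:=B(P_f,P_{f'}),$$
where $\mathbb E[P]$ is defined by linearity from Lemma 11 (i). Then $Y\succeq0$ and $Ye_\emptyset=(1,z^\Sigma)$.

By Lemma 11, a random extension covering a monomial $\mu$ satisfies
$$\mathbb E[\mu\mu']=B(\mu,\mu')\quad\text{for }\mu'=1\text{ and for all covered monomials }\mu'\tag{20}$$
in each of three situations: $\mu$ has no owner; the owner of $\mu$ has its default type; or $\mu$ is as in Lemma 11 (iii).

Fix $f$, and let $R'$ be the closure of the union of $R$ with the scopes of its two variables. States on $R'$ have order $j+1$. Given $f'$, any random extension $\Sigma'$ on $R'$ can be followed by a second one covering $f'$. Hence, for every function $\Phi$ of $\Sigma'$,
$$\mathbb E[\Phi\,z^{\Sigma'}_{f'}]=\mathbb E[\Phi\,x_{f'}],\tag{21}$$
where the right hand side refers to the combined extension.

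*Case 1: the monomials of $P_f$ have at most one owner between them.* By Lemma 10 (ii), there is a random extension $\Sigma'$ on $R'$ that gives this owner its default type. Then (19) follows from (20) and (21).

*Case 2: there are two owners.* Each owner lies in the scopes of both variables of $f$. So both scopes consist of the ends of one edge $e$, and both ends are free. Each variable of $f$ therefore lies in the group of $e$ or is auxiliary for one of the masked links (12). At least one is auxiliary, since otherwise $P_f$ is a single monomial. If both are, they come from different masked links, since otherwise the only owner would be the vertex to which that masked link belongs.

An auxiliary variable $y$ of $f$ is given by an equation $p+m+\bar p-\bar m=2y$, where $p$ is now either one of the two variables on the left side of its masked link. Call $pm=\bar p\bar m$ its *selector*. It is the mask of this masked link times a function involving no mask. Let $\tau$ be the vector of the one or two selectors of $f$. For a sign vector $s$, let $I_s$ be the indicator of the event $\tau=s$.

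We claim that
$$\mathbb E[I_sx_{f'}]\ \text{ is the same in all random extensions covering }f\text{ and }f'.\tag{22}$$
Indeed, $I_s$ is a linear combination of products of selectors. Multiply such a product by $1$ or by a monomial. Averaging over the masks gives zero unless, for each selector in the product, the monomial contains exactly one of the corresponding $m,\bar m$. In that case we use $(pm)m=p$ and $(\bar p\bar m)\bar m=\bar p$. The result is $1$ or a monomial, up to sign, and Lemma 11 (i) proves (22).

By the remark following (10), we have $I_sx_f=P_{f,s}$, where $P_{f,s}$ is obtained from $x_f$ by replacing each auxiliary variable by $\frac12(p+m)$ or $\frac12(\bar p-\bar m)$, according to $s$. Moreover $\sum_sP_{f,s}=P_f$.

Each of the two factors of $P_{f,s}$ involves only one group. If the two groups differ, all monomials of $P_{f,s}$ lie in one class. If they coincide, they are the group of $e$, because the four masked links (12) lead to four different rows. Then at most one monomial of $P_{f,s}$ contains no midpoint, and Lemma 11 (iii) applies to the others. In either case, prescribing one default type suffices to obtain (20) for all monomials of $P_{f,s}$. Choose such a random extension on $R'$, and denote its expectation by $\mathbb E_s$.

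Define the distribution of $\Sigma'$ by
$$\mathbb E[\Phi]:=\sum_s\mathbb E_s[I_s\Phi].$$
By (22) with $f'=\emptyset$, it has total mass 1. By (21) and (22), it satisfies the first equality in (19). Finally,
$$\mathbb E[x_fz^{\Sigma'}_{f'}]=\sum_s\mathbb E_s[P_{f,s}z^{\Sigma'}_{f'}]=\sum_sB(P_{f,s},P_{f'})=Y_{f,f'}.\qquad\square$$

### 4.5 Proof of Theorem 7

We first make the weights nonnegative. For each variable $x$ introduce a new variable $x^-$ and the equation $x+x^-=0$. In the original equations $\ell=0$, replace $-x$ by $x^-$ wherever $x$ has a negative coefficient. Let $F^+$ be the sum of the squares of all the resulting linear forms.

Given $n$, take the largest even $h$ for which there are at most $n$ variables; then $h=\Theta(n)$. Complete them to $n$ variables by adding copies of one variable, which occur in no equation.

Let $w_{ij}\ge0$ be the coefficient of $x_ix_j$ in $F^+$, and let $W=\Theta(h)$ be the value of $F^+$ at the all ones vector. The weights are bounded integers, their support has bounded degree, and
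$$\tfrac12\sum_{ij}w_{ij}(1-z_{ij})=\tfrac12\big(W-F^+(z)\big).\tag{23}$$

In every state, give each new variable the value of the literal that it represents. Every new product $x_f$ is then, up to sign, an old one or $1$. So Proposition 12 remains valid, with rows and columns of $Y$ repeated up to sign. The vectors $z^\Sigma$ still lie in $\mathrm{MET}(K_n)$, and $F^+(z^\Sigma)=0$ by (18).

From (19) we obtain $Y_{f,f}=1$ and
$$Y(e_\emptyset\pm e_f)=\mathbb E\big[(1\pm x_f)\,(1,z^{\Sigma'})\big].$$
By (3) and downward induction on $j$,
$$z^\Sigma\in N_+^{r_0-j}(K_n)\quad\text{for every state }\Sigma\text{ of order }j\le r_0.\tag{24}$$
The empty state has order 0, so $\operatorname{val}(N_+^{r_0}(K_n))\ge W/2$ by (23). Since $F^+$ is a sum of squares of linear forms, $\operatorname{val}(Q_0(K_n))\le W/2$. As $N_+(K_n)\subseteq Q_0(K_n)$ and $r_0=\Theta(n)$, the first assertion follows.

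Now let $L$ satisfy (4) with $t=1$. Each original form $\ell$ differs from its new version by a bounded combination of forms $x+x^-$, and each variable occurs in a bounded number of equations. The triangle inequality for $\|\cdot\|$ therefore gives $L(F)=O(L(F^+))$. By Proposition 8, $L(F^+)\ge\gamma W$ for a constant $\gamma>0$. By (23), $\operatorname{val}(Q_1(K_n))\le(1-\gamma)W/2$. $\square$

## 5 Concluding Remarks

**Application to constraint satisfaction.** Consider maximizing a convex combination of functions $\{\pm1\}^{S}\to[0,1]$, where each set $S$ consists of at most $q$ of the $n$ variables. The basic semidefinite relaxation, in the sense of Raghavendra [22], chooses a distribution $\nu_S$ on each $\{\pm1\}^S$. It requires their first and second moments to be entries of one positive semidefinite matrix indexed by $0,1,\dots,n$, where $x_0=1$. The Sherali-Adams relaxation of level $k\ge\max(q,2)$ requires instead consistent distributions on all sets of at most $k$ variables.

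*The Sherali-Adams value exceeds the semidefinite value by at most $\eta:=\binom{q+1}2\epsilon(n+1,k)$.* Indeed, assume $\eta\le1$. The matrix $X$ of first and second moments of a Sherali-Adams solution is $k$-locally positive semidefinite. Let $X'\succeq0$ be the nearby matrix given by Theorem 3, and set
$$\nu'_S(x):=(1-\eta)\nu_S(x)+2^{-|S|}\Big(\eta+(1-\eta)\sum_{i<j}(X'_{ij}-X_{ij})x_ix_j\Big),$$
where $i,j\in S\cup\{0\}$. These are distributions, they satisfy $\nu'_S\ge(1-\eta)\nu_S$, and their moments are entries of $(1-\eta)X'+\eta I\succeq0$. (This way of correcting local distributions is standard; see [23].) For fixed $q$, linear programs of subexponential size thus match the basic semidefinite relaxation up to any fixed additive error.

**Application to branch and bound.** Take the graphs of Theorem 7 and set $r:=\lfloor r_0/2\rfloor$. Consider a tree that branches into $z_f=1$ and $z_f=-1$ for arbitrary pairs $f$. Each leaf is bounded by optimizing over $N_+^r(K_n)$ subject to the equations on its path. *If the tree proves any bound smaller than $\operatorname{val}(Q_0(K_n))$, then it has at least $2^r=2^{\Omega(n)}$ leaves.*

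We argue in the manner of [21]. Suppose that the equations at a tree node hold for $z^\Sigma$, where $\Sigma$ has order $j<r$. By (23) and (24) the node is not a leaf, so it branches on some pair $f$. If $z^\Sigma_f=\pm1$, the same state serves for one child. Otherwise, by (19), each of the two children has a state of order $j+1$ whose vector satisfies its equations. By induction, the node has at least $2^{r-j}$ leaves below it.

**Open questions.** We do not know whether the error $O(\delta^2)$ in Corollary 4 is optimal. The constant $\gamma$ produced by our proof of Theorem 7 is very small, and it would be interesting to know whether the integrality ratio of $N_+^r(K_n)$ stays close to $\alpha_{GW}$ for linearly many iterations. Finally, inequality (13) involves a bounded number of variables, so it also holds at a fixed level of the Sherali-Adams hierarchy. Our instances therefore leave open whether a sublinear level of that hierarchy approximates $Q_t(K_n)$ for each fixed $t\ge1$.
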